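# The Critical Sampling Density for the Trace–Inverse of Random Covariance Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized trace–inverse (Tin) of a covariance matrix, averaged over all subsets of a given size, increases with that size. For a bandlimited process it must blow up at some sampling density. We determine this density for every stationary field on $\mathbb Z^d$ whose spectrum is bounded, lower semicontinuous, and positive exactly on a connected set $E$. It is the smaller of the Landau density $|E|$ and an explicit function of the lattice width of $E$. Below this density the average Tin converges, and above it the average Tin diverges; the critical point itself is left open. We also find the exact tail exponent of the reciprocal two-sided prediction error from random samples. The main step shows that, below the Landau density and outside an event of superexponentially small probability, a random subset of a cube is, to exponential order, no worse conditioned than its worst lattice line. Without connectedness, we prove that all moments of the reciprocal prediction error are finite up to the Landau density if and only if the Tin of consecutive samples grows subexponentially in every lattice direction. This is equivalent to a condition on logarithmic capacity.

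**Index Terms.** Trace–inverse, two-sided prediction, erasures, random fields, lattice width, logarithmic capacity.

## I. Introduction

The normalized trace–inverse (Tin) of $n$ consecutive samples of a stationary process, with covariance matrix $\mathbf C_n$, is
$$M_n\triangleq\tfrac1n\operatorname{tr}\mathbf C_n^{-1}.$$
Khina, Yeredor and Zamir [1] proved that $M_n$ increases to $\int df/S(f)$, where $S$ is the spectrum. They also introduced the average $M_k^{(n)}$ of the normalized Tin over all $k$-element subsets of the $n$ samples, and proved that it increases with $k$.

Suppose that the spectrum occupies only a part $E$ of the frequency domain. Then $M_1^{(n)}$ is constant, whereas $M_n^{(n)}\to\infty$. Hence there is a critical ratio $k/n$ at which boundedness is lost. This ratio has two interpretations.

The first follows by writing the diagonal of an inverse covariance matrix as reciprocal prediction errors [1]. The critical ratio is the density of random samples at which the reciprocal two-sided prediction error ceases to have a finite mean.

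The second comes from analog coding [2], [3]. Let a signal have no spectral content in $E$, erase its samples in a finite set $A$, and add unit white noise to the others. Least-squares recovery of the erased samples has error covariance $\mathbf C_A^{-1}-\mathbf I$, where $\mathbf C_A$ corresponds to the spectrum $1_E$. The critical ratio is thus the highest erasure rate below which the mean noise amplification stays bounded.

A dimension count, as in Landau's theorem [4], bounds the critical ratio by $|E|$. For incoherent tight frames, random subsets obey the MANOVA law [5], [6]. A fixed spectrum is not incoherent, and rare local patterns matter: a run of consecutive samples is exponentially ill-conditioned [7]. Haikin and Zamir [2] observed numerically that the Tin of lowpass Fourier frames diverges even below the Landau density. Instability of random sampling on the line and on the circle is studied in [8]–[10], and stability under logarithmic oversampling in [11]. These works do not locate the critical ratio.

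In this work, we find it for fields on $\mathbb Z^d$, for every $d\ge1$, when the spectrum is bounded and lower semicontinuous and $E$ is connected. The answer involves just two numbers: the volume of $E$, and the length of its shortest projection along a lattice direction. For such spectra with $E$ not necessarily connected, we show that the growth of the consecutive Tin $M_n$ decides whether random subsets have heavy-tailed conditioning at all.

The proofs adapt several known ideas. These are the one-sided concentration inequality of Talagrand [12], proved by Marton's coupling [13], and the principle that dependent points in the plane lie on curves of low degree [14], [15]. We also use Jensen-measure duality from Beurling–Malliavin theory [16], a conformal comparison in the style of Davis [17], and capacity criteria for orthogonal polynomials [18].

Sec. II states the results. Sec. III reduces the problem to lattice lines. Sec. IV solves the problem on a line for a single arc of frequencies, and Sec. V treats disconnected spectra. Sec. VI returns to the Tin, and Sec. VII discusses what remains open.

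### A. Notation

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $i=\sqrt{-1}$. For $x\in\mathbb Z^d$, $|x|$ is the maximum norm, and $Q_R=\{x\in\mathbb Z^d:|x|\le R\}$. For a set, $|\cdot|$ is its cardinality or measure. A vector $v\in\mathbb Z^d$ is *primitive* if its entries have greatest common divisor one.

A *band* is a nonempty finite union of open boxes in $\mathbb T^d$. We write $U^\delta$ for the $\delta$-neighborhood of $U$ in the maximum norm, and $U\Subset V$ if $\overline U\subset V$.

For finitely supported $c:\mathbb Z^d\to\mathbb C$, put
$$\hat c(f)=\sum_xc_xe^{2\pi ix\cdot f},\qquad \|c\|_U^2=\int_U|\hat c|^2\le\|c\|_2^2.$$
For open $U$, define
$$T_U(x|A)=\sup\{|c_x|^2:\ \|c\|_U\le1,\ \operatorname{supp}c\subset A\cup\{x\}\},$$
$$\kappa_U(A)=\log\sup\{\|c\|_2:\ \|c\|_U\le1,\ \operatorname{supp}c\subset A\},$$
with $\kappa_U(\emptyset)=0$ and $T_U(A)=T_U(0|A)$.

Thus $1/T_U(x|A)$ is the linear minimum mean square error (LMMSE) in predicting the sample at $x$ from those in $A\setminus\{x\}$, under the spectrum $1_U$. Likewise, $e^{-2\kappa_U(A)}$ is the least eigenvalue of the covariance matrix of the samples in $A$. Both $T$ and $\kappa$ increase with $A$ and decrease with $U$. For finite nonempty $A$,
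$$e^{2\kappa_U(A)}\le\sum_{x\in A}T_U(x|A).\tag{1}$$

The random set $\Lambda$ contains each lattice point independently with probability $p\in(0,1)$. Positive constants $C$ and $\eta$ may change from line to line. They may depend on $d$, $p$ and the spectral sets, but not on the scale.

## II. Trace–Inverse of Random Subsets

Let $\{X_x:x\in\mathbb Z^d\}$ be a zero-mean wide-sense stationary field. **Throughout, its spectrum $S$ is bounded and lower semicontinuous, and $E=\{S>0\}$ is nonempty.** This includes continuous spectra and indicators of open sets.

**Definition 1 (Average Tin).** With $\mathbf C_A$ the covariance matrix of $\{X_x:x\in A\}$,
$$M_k^{(n)}\triangleq\binom{n^d}{k}^{-1}\sum_{A\subset\{1,\dots,n\}^d,\ |A|=k}\frac1k\operatorname{tr}\mathbf C_A^{-1}.$$
We denote by $T$ the reciprocal of the LMMSE of $X_0$ given $\{X_x:x\in\Lambda\setminus\{0\}\}$.

**Definition 2 (Lattice width).** For primitive $v$, let $E_v=\{v\cdot f:f\in E\}\subset\mathbb T$. The lattice width of $E$ is $w\triangleq\min_v|E_v|$.

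The minimum exists because $E_v=\mathbb T$ for all long $v$. Since $f\mapsto v\cdot f$ preserves measure, $|E|\le w\le1$.

Define
$$\Gamma_p(\theta)\triangleq\frac2\pi\int_0^\infty\frac{pe^{2\theta s}}{1-p+pe^{2\theta s}}\,\frac{ds}{\cosh s}.\tag{2}$$
This function increases strictly in both $p$ and $\theta$, with $\Gamma_p(0)=p$ and $\Gamma_p(\infty)=1$. For $p<\gamma<1$, let $\alpha(p,\gamma)$ be the root of $\Gamma_p(\alpha)=\gamma$, and set $\alpha(p,1)=\infty$.

The substitution $y=e^s$ gives
$$\Gamma_p(1)=\frac{\frac4\pi\sqrt{p(1-p)}\,\arccos\sqrt p-p}{1-2p},\tag{3}$$
with the value $\frac12+\frac1\pi$ at $p=\frac12$. Let $p_*(\gamma)$ be the value of $p$ for which (3) equals $\gamma$, and set $p_*(1)=1$.

**Theorem 1 (Critical density).** *Let $E$ be connected, let $k/n^d\to p\in(0,1)$, and put*
$$p_c\triangleq\min\{|E|,\ p_*(w)\}.$$
*If $p<p_c$, then $M_k^{(n)}\to\mathbb ET<\infty$. If $p>p_c$, then $M_k^{(n)}\to\infty$. If $p>p_*(w)$, the growth is at least exponential in $n$.*

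**Theorem 2 (Tail exponent).** *If $E$ is connected and $p<|E|$, then*
$$\lim_{t\to\infty}\frac{-\log\mathbb P(T>t)}{\log t}=\alpha(p,w).$$

For the next result, identify $\mathbb T$ with the unit circle, whose logarithmic capacity is one. The capacity of an open set is the supremum of the capacities of its compact subsets.

**Theorem 3 (Consecutive versus random samples).** *Whether or not $E$ is connected, the following are equivalent.*

1. *$\operatorname{cap}(E_v)=1$ for every primitive $v$.*
2. *For every primitive $v$, the normalized Tin of $X_v,X_{2v},\dots,X_{nv}$ is $e^{o(n)}$.*
3. *All moments of $T$ are finite for every $p<|E|$.*
4. *All moments of $T$ are finite for some $p\in(0,1)$.*

*When these hold and $k/n^d\to p\in(0,1)$, $M_k^{(n)}\to\mathbb ET$ for $p<|E|$, and $M_k^{(n)}\to\infty$ for $p>|E|$.*

**Example 1.** A cube of side $\gamma$ has $p_c=\min\{\gamma^d,p_*(\gamma)\}$. For $\gamma=1/2$, this is about $0.117$ in each of the dimensions $1$, $2$ and $3$, and $2^{-d}$ for $d\ge4$. As $\gamma\to0$, $p_*(\gamma)\sim\gamma^2/4$.

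**Example 2.** The diamond $|f_1|+|f_2|<1/2$ has $w=1$, so $p_c=1/2$. An axis-parallel square of the same area has $p_c\approx0.315$.

**Example 3.** For $d=1$, the set $\{f:\operatorname{dist}(qf,\mathbb Z)<q^{-2}\}$ has measure $2q^{-2}$ and capacity $\sin^{1/q}(\pi q^{-2})$, which tends to one. Adding these sets, for all $q\ge q_0$, to any spectrum moves its critical density to the Landau density. The added measure can be arbitrarily small.

## III. Reduction to Lines via Polynomial Interpolation

**Theorem 4 (Reduction to lines).** *Let $U$ be a band and $p<|U|$. For large $R$, with probability at least $1-e^{-\eta R\log R}$,*
$$\kappa_U(\Lambda\cap Q_R)\le\max_{\text{lines }\ell}\kappa_U(\Lambda\cap Q_R\cap\ell)+\frac{CR}{\log R}.$$

We first show that deleting a few samples makes the set well conditioned. This forces a vector of small variance to be essentially sparse. Algebraic geometry then places its large entries on lines.

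### A. Multipliers

Suppose that $\chi(x)=\int e^{2\pi ix\cdot h}d\mu(h)$, where $\mu$ is supported in $[-\delta,\delta]^d$ and has total variation $\|\mu\|$. By Minkowski's inequality,
$$\|\chi c\|_U\le\|\mu\|\,\|c\|_{U^\delta}.\tag{4}$$

For a polynomial $P$ in $d$ variables, let $\|P\|_1$ be the sum of the moduli of its coefficients. At scale $R\ge2$, put
$$\operatorname{size}(P)=\deg P\cdot\log R+\log^+\|P\|_1.$$
Size is subadditive under products. For distinct $y,b\in Q_R$, a *linear factor* $(x_j-b_j)/(y_j-b_j)$, with $y_j\ne b_j$, equals one at $y$, vanishes at $b$, and has size $O(\log R)$.

**Lemma 1 (Polynomial multipliers).** *If $U$ is a band and $c$ is supported in $Q_R$, then*
$$\|Pc\|_U\le e^{C\operatorname{size}(P)}\|c\|_U.$$

*Proof:* Cover $U$ by finitely many boxes of side less than $1/2$ contained in it. On each box $J$, Videnskii's Markov inequality [19, Sec. 5.1] gives
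$$\sup_J|\partial_j\hat c|\le CR^2\sup_J|\hat c|.$$
Hence $|\hat c|$ exceeds half its supremum on a sub-box of side $\eta R^{-2}$, so $\sup_J|\hat c|\le CR^d\|c\|_J$. It follows that $\|x_jc\|_U\le CR^{d+2}\|c\|_U$. Iterate and sum over monomials. ∎

### B. Deleting a Few Samples

The next lemma combines a trace identity with a zero–one law, much as in proofs that symmetric codes achieve erasure capacity [20].

**Lemma 2 (Positive prediction error).** *If $U$ is a band and $p<|U|$, then $T_U(\Lambda)<\infty$ almost surely.*

*Proof:* Choose a band $V\Subset U$ with $|V|>p$. The exponentials $e_x=e^{2\pi ix\cdot f}$ form a Parseval frame of $L^2(V)$. If $\Pi$ projects onto the span of those indexed by $A=\Lambda\cap Q_n$, then $\sum_x\|\Pi e_x\|^2=|A|$. Therefore
$$\sum_{x\in Q_n}\|e_x-\Pi e_x\|^2\ge|V||Q_n|-|A|.$$
For $x\in Q_{n-R}$, the summand is at most $1/T_V(x|\Lambda\cap(x+Q_R))$. Take expectations, divide by $|Q_n|$, and let $n\to\infty$ and then $R\to\infty$. This gives $\mathbb E[1/T_V(\Lambda)]\ge|V|-p>0$.

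Thus the event that $T_{V'}(\Lambda)<\infty$ for some band $V'\Subset U$ has positive probability. Adding a point $b\neq0$ does not affect this event. Indeed, apply (4) with a small $h$, $h\cdot b\notin\mathbb Z$, and
$$\chi_{b,h}(x)=\frac{e^{2\pi ih\cdot x}-e^{2\pi ih\cdot b}}{1-e^{2\pi ih\cdot b}},\tag{5}$$
which equals one at $0$ and vanishes at $b$. Kolmogorov's zero–one law completes the proof. ∎

**Lemma 3 (One-sided concentration; cf. [12]).** *Let $\mathcal D$ be a family of subsets of a finite ground set, and let $p<p'$. For Bernoulli subsets of that ground set,*
$$\mathbb P_p\big(|\Lambda\setminus A|\ge k\text{ for all }A\in\mathcal D\big)\le\frac{e^{-4(p'-p)k}}{\mathbb P_{p'}(\mathcal D)}.$$

A proof is given in App. A.

**Lemma 4 (Few deletions suffice).** *Let $U$ be a band and $p<|U|$. For large $R$, with probability at least $1-e^{-\eta R\log R}$, there is a set $B$ with $|B|\le R\log R$ and*
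$$\kappa_U((\Lambda\cap Q_R)\setminus B)\le\log^4R.$$

*Proof:* Take $p<p'<p''<|U|$. By Lem. 2, $\mathbb P_{p''}(T_U(\Lambda)\le K)\ge1/2$ for some $K$. By Lem. 1 with a linear factor, adding a point to a subset of $Q_{2R}$ multiplies $T_U$ by at most $R^C$. Lem. 3 with $k=\log^2R$ therefore gives
$$\mathbb P_{p'}\big(\log T_U(\Lambda\cap Q_{2R})>C\log^3R\big)\le2e^{-\eta\log^2R}.$$
By stationarity, a union bound and (1),
$$\mathbb P_{p'}\big(\kappa_U(\Lambda\cap Q_R)\le\log^4R\big)\ge\tfrac12.$$
Apply Lem. 3 to this event with $k=R\log R$. ∎

### C. Interpolation on Sparse Lattice Sets

**Lemma 5 (Sparse sets without rich lines).** *Let $R$ be large and $Z\subset Q_R$, with $|Z|\le R^{1.01}$. Suppose that no line contains more than $R^{0.9}$ points of $Z$. Then each $y\in Z$ has a polynomial of size $O(R^{0.9}\log^2R)$ that equals one at $y$ and vanishes on $Z\setminus\{y\}$.*

The proof is given in App. B. It uses the fact that a curve other than a line carries few lattice points.

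*Proof of Th. 4:* Let $A=\Lambda\cap Q_R$, let $B$ be as in Lem. 4, and let $\kappa'$ be the maximum over lines. Take $c$ supported in $A$ with $\|c\|_U\le1$. Write $\tau=R/\log R$.

*Sparsity.* Cover $Q_R$ by $O(\log^{2d}R)$ cubes of side $R/\log^2R$. Within a cube, each lattice point has a Lagrange polynomial that equals one there and vanishes at all other lattice points of the cube. It is a product of $O(R/\log^2R)$ linear factors, so its size is $O(\tau)$.

Choose any $|B|+1$ points in one cube. Some nontrivial combination $P$ of their Lagrange polynomials vanishes on $B$. Scale it so that the largest coefficient in the combination, say that of $y$, equals one. Then $Pc$ is supported in $A\setminus B$, and Lem. 1 gives
$$|c_y|\le\|Pc\|_2\le e^{\log^4R}\|Pc\|_U\le e^{C\tau}.$$
Hence $Z=\{x:|c_x|>e^{C\tau}\}$ has at most $|B|$ points in each cube. Consequently
$$|Z|\le R^{1.01},\qquad\|c1_Z\|_U\le e^{O(\tau)}.$$

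*Rich lines.* While some line contains more than $R^{0.9}$ of the remaining points of $Z$, remove those points. This selects lines $\ell_1,\dots,\ell_m$, with $m\le R^{0.11}$, and leaves a set $Z_0$ to which Lem. 5 applies. If $\ell_j$ passes through $a\in Z$ in the primitive direction $v$, put
$$q_j(x)=\|x-a\|_2^2\|v\|_2^2-((x-a)\cdot v)^2.$$
This polynomial has size $O(\log R)$. It vanishes on $\ell_j$ and is at least one at every other lattice point.

We now bound $c$ on $Z$ in three steps.

- For $y\in Z_0$, multiply $c1_Z$ by $\prod_jq_j$ and by the polynomial of Lem. 5. Only the entry at $y$ survives, so $|c_y|\le e^{O(\tau)}$. Thus $c'=c1_{Z\setminus Z_0}$ satisfies $\|c'\|_U\le e^{O(\tau)}$.
- The vector $c'\prod_{l\ne j}q_l$ is supported in $A\cap\ell_j$, and its $U$-norm is at most $e^{O(\tau)}$. Hence $|c_y|\le e^{\kappa'+O(\tau)}$ at points on exactly one selected line.
- At most $m^2\le R^{0.22}$ points remain. The restriction of $c$ to them has $U$-norm at most $e^{\kappa'+O(\tau)}$. Isolating each one by linear factors gives $|c_y|\le e^{\kappa'+O(\tau)}$ there too.

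Thus $\|c\|_2\le e^{\kappa'+O(\tau)}$. ∎

### D. Passage to the Whole Lattice

Say that a band $U$ *has exponent $\beta$* if, for every $\epsilon>0$,
$$\mathbb P\big(\kappa_U(\Lambda\cap Q_R)>\epsilon R\big)\le e^{-2\beta\epsilon R+o(R)}.\tag{6}$$

We shall use the window
$$\chi(y)=\prod_{j=1}^d\operatorname{sinc}^m(\delta y_j/m),\qquad m=\lfloor\delta\rho\rfloor,$$
where $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$. It satisfies (4) with a probability measure. Also $|\chi(y)|\le\min\{1,(\rho/(\pi|y|))^m\}$. Since $\pi>e$, for fixed $\delta,L$ and large $\rho$,
$$\sum_{|y|>\rho}|\chi(y)|(1+|y|)^L\le\tfrac12e^{-\delta\rho}.\tag{7}$$
If $c$ is supported in $\Lambda$, multiplying by $\chi(\cdot-x)$ and truncating to $x+Q_r$ gives
$$|c_x|\le e^{\kappa_U(\Lambda\cap(x+Q_r))}\Big(\|c\|_{U^\delta}+\sum_{|y|>r}|\chi(y)c_{x+y}|\Big).\tag{8}$$

**Corollary 1 (From lines to fields).** *Let $p<|E|$ and $\beta>0$. Suppose that, for every primitive $v$, some one-dimensional band $W_v\Subset E_v$ has exponent $\beta$. Then there is a band $V\Subset E$ with*
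$$\mathbb P(T_V(\Lambda)>t)\le t^{-\beta+o(1)}.$$
*The same bound holds for $T$.*

*Proof:* Start with a band $U\Subset E$ with $|U|>p$. A vector $c$ on a lattice line of direction $v$, with entries $b$ along the line, satisfies $|\hat c(f)|=|\hat b(v\cdot f)|$.

Suppose that $U$ contains a cube of side $\sigma$. For $|v|\ge1/\sigma$, integration over full periods in one coordinate gives $\|c\|_U^2\ge\frac12\sigma^d\|b\|_2^2$. For each of the finitely many other $v$, add to $U$ finitely many boxes, compactly contained in $E$, whose images cover $\overline{W_v}$. Then $\|c\|_U\ge\eta\|b\|_{W_v}$.

Only polynomially many lines contain two points of $Q_R$, and each contains at most $2R+1$. By Th. 4 and a union bound, $U$ has exponent $\beta$.

Choose $\delta$ with $V=U^\delta\Subset E$. Fix $0<\beta'<\beta$ and put
$$\rho(x)=R+L\log(1+|x|),\qquad 2\beta'\delta L>d.$$
Except with probability $Ce^{-2\beta'\delta R}$, we have $\kappa_U(\Lambda\cap(x+Q_{\rho(x)}))\le\delta\rho(x)$ for all $x$.

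On this event, take a finitely supported $c$ on $\Lambda$ with $\|c\|_V\le1$, and let $\mu=\max_x|c_x|e^{-\delta\rho(x)}$. Note that $\rho(x+y)\le\rho(x)+L\log(1+|y|)$. Hence (7) and (8), with $r=\rho=\rho(x)$, give $\mu\le1+\mu/2$. If also $0\in\Lambda$, it follows that $T_V(\Lambda)\le4e^{2\delta R}$.

Since $T_V(\Lambda)$ is independent of whether $0\in\Lambda$,
$$\mathbb P\big(T_V(\Lambda)>4e^{2\delta R}\big)\le Cp^{-1}e^{-2\beta'\delta R}.$$
Finally, $S$ is bounded below on $\overline V$, so $T\le CT_V(\Lambda)$. ∎

## IV. Proof of Th. 2 via Potential Theory

Until the end of this section, $d=1$ and $I=(-\gamma/2,\gamma/2)$, with $0<\gamma<1$. Translating $I$ changes neither $T_I$ nor $\kappa_I$. Put
$$\Phi(s)=\log(1-p+pe^s).$$

For $H\ge1$, an *$H$-potential* is a nonnegative integrable function on $\mathbb R$ of the form
$$g(x)=\int\log|x-s+iH|\,d\nu(s)-\log|x|,\tag{9}$$
where $\nu$ is a probability measure with a finite logarithmic moment. In the upper half-plane, the same formula gives the Poisson integral of $g$. In particular,
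$$\pi y\,g(iy)\uparrow\int g\qquad\text{as }y\to\infty.\tag{10}$$

### A. Upper Bound

**Lemma 6 (Prediction error via potentials).** *For every finite $A\subset\mathbb Z\setminus\{0\}$ and $H\ge1$, some $H$-potential $g$ satisfies*
$$\tfrac12\log T_I(A)\le\sum_{s\in A}g(s)-\Big(\gamma-\frac1H\Big)\int g+CH.\tag{11}$$

*Proof:* Choose a real vector $c$ on $A\cup\{0\}$ with $\|c\|_I=1$ and $c_0^2=T_I(A)$. Define
$$F(z)=\frac1{2\pi}\sum_s\frac{c_s}{z-s},\qquad F_1(z)=\frac1{2\pi}\sum_s\frac{c_se^{-i\pi\gamma s}}{z-s},\qquad u=\log(1+|F|).$$
In the closed upper half-plane,
$$|F(z)-e^{i\pi\gamma z}F_1(z)|=\Big|\int_0^{\gamma/2}e^{2\pi ifz}\hat c(-f)\,df\Big|\le1.$$
In particular, $\log|F_1|\le u$ on $\mathbb R$. Let $K(x)=H/(\pi(x^2+H^2))$. The Poisson inequality for $F_1$, and symmetry about the real axis, give
$$u(x\pm iH)\le h(x)+\log3,\qquad h\triangleq(K*u-\pi\gamma H)_+.$$
The function $h$ is continuous and compactly supported, since $K,u\in L^2(\mathbb R)$.

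The strip $|\operatorname{Im}z|<H$ has the Green function $G(z)=\log|\coth(\pi z/4H)|$ with pole at zero, and $\int_{\mathbb R}G=\pi H$. Let $\omega$ be its harmonic measure from zero, projected onto $\mathbb R$. Then $G$ is the potential (9) with $\nu=\omega$.

Subtracting Green functions at the poles of $F$ makes $u$ subharmonic and bounded above in the strip. Hence, for real $x$,
$$u(x)\le\omega*h(x)+\log3+\sum_{s\in A\cup\{0\}}G(x-s).\tag{12}$$
Letting $x\to0$ gives
$$\log|c_0|\le\omega*h(0)+\sum_{s\in A}G(s)+\log(CH).\tag{13}$$

Put $\psi=K*G$, so that $0\le\psi\le1$ and $\int\psi=\pi H$. Convolve (12) with $K$ and use $1+\log3<\pi$. Wherever $h(x)>0$,
$$h(x)\le K*\omega*h(x)+\sum_{s\in A}\psi(x-s)-\pi H\Big(\gamma-\frac1H\Big).\tag{14}$$

Let $Y_0,Y_1,\dots$ be a random walk with initial law $\omega$ and step law $K*\omega$. Let $\tau$ be the first time $h(Y_n)=0$, capped at $N$. Since $h$ has compact support, $\mathbb Eh(Y_\tau)\le1$ for large $N$. Define
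$$g(x)=G(x)+\mathbb E\sum_{n<\tau}\psi(x-Y_n).$$
Then $g\ge0$ and $\int g=\pi H(1+\mathbb E\tau)$.

With $\lambda(x)=\log|x+iH|=K*\log|\cdot|\,(x)$, we have $\psi=K*\omega*\lambda-\lambda$. The sum defining $g$ therefore telescopes in expectation, and $g$ has the form (9) with $\nu$ the law of $Y_\tau$. Sum (14) along the walk up to $\tau$ and insert the result in (13). This gives (11). ∎

**Lemma 7 (Sharp inequality for potentials).** *For every $H$-potential $g$ and every $\theta>0$,*
$$\int\Phi(2\theta g)\le2\theta\,\Gamma_p(\theta)\int g.$$

The proof is given in App. C.

**Lemma 8 (Exponent of an arc).** *If $p<\gamma<1$, then $I$ has exponent $\alpha=\alpha(p,\gamma)$.*

*Proof:* Let $R$ be an integer and $A=(\Lambda\cap Q_R)\setminus\{0\}$. We show that, for every $\epsilon>0$,
$$\mathbb P\big(\tfrac12\log T_I(A)>\epsilon R\big)\le e^{-2\alpha\epsilon R+o(R)}.\tag{15}$$
Applied at scale $2R$, this implies (6) by (1) and a union bound.

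Take $H=\sqrt R$. On the event in (15), the potential of Lem. 6 satisfies $\sum_Ag\ge\gamma L/2$ for large $R$, where $L=\int g$.

Put $y=\max\{L,R\}$. For $|x|\le R$, we have $|x-s+iH|\le\sqrt2\,|s+i(H+y)|$. By (10),
$$0\le g(x)+\log|x|\le1+\log y.$$
Hence $\sum_Ag\le2R(2+\log(y/R))$, which forces $L\le CR$. It follows that
$$\sum_Ag-\gamma\int g\ge\epsilon R-o(R).\tag{16}$$

The function $g(x)+\log|x|$ is $R^{-1/2}$-Lipschitz. Classify the potentials with $L\le CR$ by $\lceil L\rceil$ and by the values of this function, to precision $R^{-1/4}$, on a grid of spacing $R^{1/4}$ in $[-R,R]$. There are $e^{o(R)}$ classes. Within a class, the left side of (16) varies by $O(R^{3/4})$. It thus suffices to bound the probability of (16) for one fixed representative $g$ of each class.

On the unit interval extending from an integer $s\ne0$ toward zero, $g\ge g(s)-1/H$. Since $\Phi$ is increasing and Lipschitz, Lem. 7 gives
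$$\log\mathbb Ee^{2\alpha\sum_Ag}=\sum_{0<|s|\le R}\Phi(2\alpha g(s))\le\int\Phi(2\alpha g)+o(R)\le2\alpha\gamma\int g+o(R).$$
Markov's inequality proves (15). ∎

### B. Lower Bound

For $0<|x|<L$, put $g_L(x)=\operatorname{arcosh}(L/|x|)$. Let
$$A_L=\{s\in\Lambda:0<|s|<L\},\qquad \Xi_L=2\sum_{s\in A_L}g_L(s)-2\pi\gamma L.$$

**Lemma 9 (Lower bound on a segment).** *For all $p\in(0,1)$, $T_I(A_L)\ge e^{\Xi_L}$. Moreover, for every real $\theta$,*
$$\frac1L\log\mathbb Ee^{\theta\Xi_L}\to2\pi\theta\,(\Gamma_p(\theta)-\gamma).\tag{17}$$

*Proof:* By Hilbert-space duality, there is $\varphi\in L^2(I)$ with $\|\varphi\|^2=T_I(A_L)$ such that $F(z)=\int_I\varphi(f)e^{2\pi ifz}df$ equals one at zero and vanishes on $A_L$. It satisfies $|F(z)|\le\|\varphi\|e^{\pi\gamma|\operatorname{Im}z|}$.

Slit the plane along the real rays $|x|\ge L$, and let $r(z)=\sqrt{L^2-z^2}$ with $r(0)=L$. Then $\operatorname{Re}r\ge|\operatorname{Im}z|$, so $Fe^{-\pi\gamma r}$ is bounded by $\|\varphi\|$. The map $z/(L+r(z))$ takes the slit plane conformally onto the unit disc, and its modulus at $s\in A_L$ is $e^{-g_L(s)}$. Jensen's inequality gives
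$$e^{-\pi\gamma L}\le\|\varphi\|\prod_{s\in A_L}e^{-g_L(s)},$$
which is the first claim.

For (17), use Riemann sums and $|\{g_1>s\}|=2/\cosh s$. The latter gives
$$\int_{-1}^1\Phi(2\theta g_1)=2\pi\theta\,\Gamma_p(\theta).\qquad∎$$

*Proof of Th. 2:* Return to general $d$. Each $E_v$ is connected and open, so it contains a closed arc of any length $\gamma\in(p,w)$. Lem. 8 and Corol. 1 give $\mathbb P(T>t)\le t^{-\alpha(p,\gamma)+o(1)}$. Let $\gamma\uparrow w$. This proves the upper bound and settles the case $w=1$.

If $w<1$, choose $v$ with $|E_v|=w$, and apply Lem. 9 with $\gamma=w$ to the samples on $\mathbb Zv$. For vectors on this line,
$$\int S|\hat c|^2\le\|S\|_\infty\|b\|_{E_v}^2.\tag{18}$$
Thus $T\ge\eta e^{\Xi_L}$ for every $L$.

The limit in (17) is differentiable. It vanishes at $\alpha=\alpha(p,w)$, with slope $\mu=2\pi\alpha\Gamma_p'(\alpha)>0$. By the Gärtner–Ellis theorem [21], for every $\epsilon>0$,
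$$\mathbb P\big(\Xi_L>(\mu-\epsilon)L\big)\ge e^{-\alpha\mu L-o(L)}.$$
Take $L=\lceil\log(t/\eta)/(\mu-\epsilon)\rceil$ and let $\epsilon\downarrow0$. ∎

## V. Consecutive versus Random Samples

The following lemma is a version of the capacity criteria in [18]. We prove it in App. D for completeness.

**Lemma 10 (Capacity and consecutive samples).** *Let $O\subset\mathbb T$ be open and nonempty.*

- *If $\operatorname{cap}(O)<1$, then $\kappa_O(\{0,\dots,n\})\ge\eta n$ for large $n$.*
- *If $\operatorname{cap}(O)=1$, then for each $\epsilon>0$ some band $W\Subset O$ satisfies $\kappa_W(Q_n)\le\epsilon n$ for large $n$.*

**Lemma 11 (Arbitrarily large exponents).** *Let $O\subset\mathbb T$ be open, with $\operatorname{cap}(O)=1$ and $p<|O|$. For every $\beta>0$, some band $W\Subset O$ has exponent $\beta$.*

*Proof:* Choose a band $U_0$ with $|U_0|>p$, and $\delta>0$ such that $U=U_0^\delta$ satisfies $U^\delta\Subset O$.

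*A positive exponent.* For a set $B$ of $k$ nonzero integers, multiply the functions (5) with $h_b=\min\{\delta/k,1/(2|b|)\}$. The product has frequencies in $[0,\delta]$. The sum of the moduli of its coefficients is at most
$$\prod_{b\in B}\max\Big\{1,\frac{k}{2\delta|b|}\Big\}\le e^{k/\delta}.$$
By (4), $T_U(A\cup B)\le e^{2k/\delta}T_{U_0}(A)$. Lems. 2 and 3 now give an exponential tail for $\log T_U$, uniformly over finite windows.

Call $x$ *bad* if $\kappa_U(\Lambda\cap(x+Q_{t/\delta}))>t/2$. By (1), this has probability at most $e^{-\eta_0t}$ for large $t$, for some $\eta_0>0$.

*Amplification.* Fix an integer $N>2\beta/\eta_0$ and set $a_1=1$. For $j=1,\dots,N$, make the following choices in turn.

- By Lem. 10, choose $W_j\Subset O$ with $\kappa_{W_j}(Q_n)\le n/(4a_j)$ for large $n$.
- Choose $b_j>a_j$ with $W_j^{1/b_j}\Subset O$.
- Set $a_{j+1}=b_j+3/\delta$.

Let $W$ be the union of $U^\delta$ and the sets $W_j^{1/b_j}$.

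Suppose that $\kappa_W(\Lambda\cap Q_R)>t+\log(2R+1)$. Then some $c$ on $\Lambda\cap Q_R$ has $\|c\|_\infty=|c_{x_0}|=1$ and $\|c\|_W\le e^{-t}$. By (7) and (8), $|c_x|\le2e^{-t/2}$ at every site that is not bad.

We claim that each annulus $a_jt\le|x-x_0|\le b_jt$ contains a bad site. Otherwise, apply (8) at $x_0$ with the band $W_j$, bandwidth $1/b_j$, $\rho=b_jt$ and $r=a_jt$. It gives
$$1\le e^{t/4}\big(2e^{-t}+Cte^{-t/2}\big),$$
which is false for large $t$.

For fixed $x_0$, the $N$ annulus events depend on disjoint sets of sites. Our supposition thus has probability at most $(2R+1)(Cte^{-\eta_0t})^N$. Take $t=\epsilon R-\log(2R+1)$. ∎

*Proof of the equivalences in Th. 3:* Assume 1). Lem. 11 and Corol. 1 give 3), and hence 4). The spectrum of $\{X_{nv}\}$ is bounded below on compact subsets of $E_v$, so Lem. 10 also gives 2).

If 1) fails for some $v$, then Lem. 10 and (18) show that 2) fails. By (1), they also give $T\ge e^{\eta n}$, for large $n$, whenever $\pm v,\dots,\pm nv\in\Lambda$. This event has probability $p^{2n}$, so 4) fails. ∎

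## VI. Proof of Th. 1 via Two-Sided Prediction

We prove Th. 1 together with the last assertion of Th. 3. Write $\mathcal T(A)=\operatorname{tr}\mathbf C_A^{-1}$. By [1], this is the sum over $x\in A$ of the reciprocal LMMSE of $X_x$ given the other samples in $A$. In particular, it increases with $A$.

*Convergence.* Note that $\alpha(p,w)>1$ exactly when $p<p_*(w)$. Under either convergence hypothesis, Corol. 1 provides $p_1>p$, $s>1$ and a band $V\Subset E$ with $\mathbb E_{p_1}T_V(\Lambda)^s<\infty$.

Take $V^\delta\Subset E$ and $\chi(y)=\prod_j\operatorname{sinc}(\delta y_j)$. For $c$ supported in a finite set $A$, Parseval's identity in $x$ gives
$$\sum_{x\in A}\frac{|c_x|^2}{T_V(x|A)}\le\sum_{x\in\mathbb Z^d}\|\chi(\cdot-x)c\|_V^2\le\delta^{-d}\|c\|_{V^\delta}^2\le C\int S|\hat c|^2.$$
Hence $\mathbf C_A^{-1}\preceq C\operatorname{diag}(T_V(x|A))$.

Couple the Bernoulli($q$) subsets $A_q$ of $\{1,\dots,n\}^d$ increasingly in $q$. By monotonicity of eigenvalues,
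$$\mathbb E\operatorname{tr}\mathbf C_{A_q}^{-s}\le Cn^d\qquad(q\le p_1).$$
By interlacing, deleting $r$ samples lowers $\mathcal T$ by at most the sum of the $r$ largest eigenvalues of the inverse covariance matrix. Hölder's inequality then gives, for $q<q'\le p_1$,
$$n^{-d}\,\mathbb E[\mathcal T(A_{q'})-\mathcal T(A_q)]\le C(q'-q)^{1-1/s}.$$
Monotone convergence of the prediction errors gives $n^{-d}\mathbb E\mathcal T(A_q)\to q\,\mathbb E_qT$. Therefore $\mathbb E_qT$ is continuous at $q=p$.

For $q>p$, we have $\mathbb P(|A_q|\ge k)\to1$ and
$$kM_k^{(n)}\,\mathbb P(|A_q|\ge k)\le\mathbb E\mathcal T(A_q).$$
Letting $q\downarrow p$ yields $\limsup M_k^{(n)}\le\mathbb E_pT$.

For the reverse inequality, restrict each prediction to a fixed window. In that window the uniform $k$-subset converges in law to Bernoulli($p$). Then let the window grow.

*Divergence for $p>|E|$.* Fix $\epsilon>0$. By Szegő's eigenvalue distribution theorem [22], the covariance matrix of the full cube has at most $(|E|+o(1))n^d$ eigenvalues above $\epsilon$. By interlacing, every $k$-subset has at least $(p-|E|-o(1))n^d$ eigenvalues not exceeding $\epsilon$. Since $\epsilon$ is arbitrary, $M_k^{(n)}\to\infty$.

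*Exponential growth for $p>p_*(w)$.* Choose $p_*(w)<q<p$ and $v$ with $|E_v|=w$. Put $L=\lfloor n/(4|v|)\rfloor$. For a positive fraction of the sites $x$, the segment $\{x+jv:|j|<L\}$ lies in the cube.

Condition on $x$ belonging to the random $k$-subset, and reveal the other sites of this segment one at a time. Each is present with conditional probability at least $(k-2L)/n^d$. This exceeds $q$ for large $n$; when $d=1$, replace $L$ by a sufficiently small constant multiple of $n$ to ensure it. The segment therefore dominates a Bernoulli($q$) set. By (18) and Lem. 9,
$$M_k^{(n)}\ge\eta\,\mathbb E_qe^{\Xi_L}=\exp\{2\pi(\Gamma_q(1)-w)L+o(L)\}.$$
Since $\Gamma_q(1)>w$, the proof is complete. ∎

## VII. Discussion

For a connected spectral set, the average Tin can diverge for two reasons. Either there are more samples than degrees of freedom, or rare dense segments along one lattice direction dominate the mean. Th. 4 excludes every intermediate geometry. In terms of analog coding, a signal whose spectrum lies in a small square of $\mathbb T^2$ tolerates random erasures up to the Landau limit, because the complement of the square has lattice width one. A one-dimensional lowpass signal does not.

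We have not determined the behavior at $p=p_c$, and we have not treated spectra that are merely measurable. For disconnected $E$ with a projection of capacity below one, Th. 3 shows that some moment of $T$ is infinite, but it does not give the exponent. It would be interesting to know whether, among spectral sets of a given measure on the circle, a single arc has the lowest critical density.

## Appendix A. Proof of Lem. 3

Let $\mathcal B$ be the event on the left. Condition the Bernoulli($p$) law on $\mathcal B$, and the Bernoulli($p'$) law on $\mathcal D$. Generate the two conditioned sets site by site from common uniform variables. Let $q_j$ and $q_j'$ be their conditional inclusion probabilities at site $j$.

The first set has at least $k$ points outside the second, so
$$k\le\sum_j\mathbb E(q_j-q_j')_+.$$
Put $\Delta=p'-p$. The inequality $(s-\Delta)_+\le s^2/(4\Delta)$ and Pinsker's inequality give
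$$(q_j-q_j')_+\le\frac{\big((q_j-p)+(p'-q_j')\big)^2}{4\Delta}\le\frac{D(q_j\|p)+D(q_j'\|p')}{4\Delta},$$
where $D$ is the binary divergence. By the chain rule, the expected divergences sum to $-\log\mathbb P_p(\mathcal B)-\log\mathbb P_{p'}(\mathcal D)$. ∎

## Appendix B. Proof of Lem. 5

*Step 1: the plane.* Let $Y\subset[-R,R]^2\cap\mathbb Z^2$ be nonempty, with $|Y|\le R^{1.01}$. We claim that some polynomial of degree at most $R^{0.9}$ has nonempty collinear support on $Y$.

By counting dimensions, a nonzero polynomial of degree at most $s=\lceil\sqrt{2|Y|}\rceil$ vanishes on $Y$. Factor it into irreducibles $F_1\cdots F_r$ over $\mathbb C$. Let $l$ be least such that $F_1\cdots F_l$ vanishes on $Y$. The support $Y'$ of $F_1\cdots F_{l-1}$ on $Y$ is nonempty and lies on the curve $F_l=0$. If $e=\deg F_l$ equals one, we are done.

Otherwise, $|Y'|\le Ce^3R^{2/3}$. To see this, suppose first that $F_l$ is not a multiple of a real polynomial. Then $Y'$ also lies on the conjugate curve, and Bézout's theorem gives $|Y'|\le e^2$.

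If $F_l$ is real, its singular points, inflections, vertical tangents and vertical asymptotes determine $O(e^2)$ vertical lines. Each contains at most $e$ points of the curve. They cut the rest into $O(e^3)$ strictly convex or concave graphs. Each graph contains $O(R^{2/3})$ lattice points of the square, by Jarník's theorem [23].

Combining the two bounds on $|Y'|$ gives
$$\frac{|Y'|}e\le\Big(\frac{R^{1.01}}e\Big)^{2/3}\big(Ce^2R^{2/3}\big)^{1/3}=O(R^{0.896}).$$

Let $m=\lceil|Y'|/e\rceil+e$. Polynomials of degree at most $m$, modulo $F_l$, form a space of dimension $e(2m-e+3)/2>|Y'|$. So some polynomial of degree at most $m$, coprime to $F_l$, vanishes on $Y'$.

The complete intersection of coprime projective plane curves of degrees $a$ and $b$ imposes independent conditions on forms of degree at least $a+b-2$ [15]. Hence a polynomial of degree at most $e+m-2$ isolates one point of $Y'$. Its product with $F_1\cdots F_{l-1}$ has degree $O(R^{0.896})$, which proves the claim.

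*Step 2: interpolation in $d$ dimensions.* Let $Z'\subset Z$ be nonempty. If its affine span has dimension at least two, choose two coordinates that map this span onto the plane. Step 1, applied to the projection of $Z'$, gives a polynomial whose support on $Z'$ is nonempty and has a smaller affine span.

After at most $d-1$ such multiplications, the support is collinear. It then has at most $R^{0.9}$ points, and linear factors isolate one of them.

Thus some polynomial of degree at most $D=\lceil dR^{0.9}\rceil$ is nonzero at exactly one point of $Z'$. No vector with support $Z'$ can annihilate all polynomials of degree at most $D$. Hence the matrix evaluating the monomials of degree at most $D$ on $Z$ has full row rank.

*Step 3: coefficient bounds.* Choose $\Theta=R^{CD}\ge2$ to bound both the norm of this matrix and the number of monomials. Let $b\in\mathbb C^Z$ with $\|b\|_\infty=1$, and put
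$$Z_m=\{y:|b_y|\ge\Theta^{-10m}\}.$$
For some $m\le C\log R$, we have $n\triangleq|Z_{m+1}|\le\frac54|Z_m|$.

The evaluation matrix on $Z_{m+1}$ has integer entries and rank $n$, so the product of its singular values is at least one. As each is at most $\Theta$, at most $n/3$ of them are below $\Theta^{-2}$. Let $\mathcal W$ be the complex span of the left singular vectors belonging to the others. It is closed under conjugation.

There is a unit vector $u\in\mathcal W$, supported in $Z_m$, whose entrywise product $bu$ is in $\mathcal W$. Indeed, these requirements impose at most $n/3+n/5+n/3<n$ linear conditions.

Put $u'=\overline{bu}/\|bu\|_2\in\mathcal W$. The vectors $u,u'$ are the restrictions to $Z_{m+1}$ of polynomials $P,P'$ of degree at most $D$, with coefficient $\ell^2$-norms at most $\Theta^2$. Their coefficient $\ell^1$-norms and their $\ell^2(Z)$-norms are at most $\Theta^3$. Therefore
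$$\Big|\sum_{y\in Z}b_yP(y)P'(y)\Big|\ge\|bu\|_2-\Theta^{-10(m+1)}\Theta^6\ge\tfrac12\Theta^{-10m}.$$

After rescaling, every such $b$ pairs to at least one with a polynomial of degree at most $2D$ and coefficient $\ell^1$-norm at most $e^{CD\log^2R}$. By separation of convex sets, the restrictions of these polynomials to $Z$ include the indicator of each point. ∎

## Appendix C. Proof of Lem. 7

In the upper half-plane, $g=\operatorname{Re}\phi$, where
$$\phi(z)=\int\log(z-s+iH)\,d\nu(s)-\log z.$$
The function $\vartheta(x)=\int\arg(x-s+iH)\,d\nu(s)$ decreases from $\pi$ to $0$. On the real axis, $\operatorname{Im}\phi$ equals $\vartheta$ for $x>0$ and $\vartheta-\pi$ for $x<0$.

Put $y_0=\pi/2-\vartheta(0)$. By the maximum principle, $\zeta=\phi+iy_0$ maps the upper half-plane into the half-strip
$$\operatorname{Re}\zeta>0,\qquad|\operatorname{Im}\zeta|<\pi/2.$$
Moreover, $\zeta(iy)\to iy_0$ as $y\to\infty$.

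Fix $\sigma>0$. In the full strip $|\operatorname{Im}\zeta|<\pi/2$, let $h$ be the harmonic measure of the boundary part $|\operatorname{Re}\zeta|>\sigma$. Mapping the strip to a half-plane by $e^\zeta$ gives
$$h(iy_0)=\frac2\pi\arctan\frac{\cos y_0}{\sinh\sigma}\le\frac2\pi\int_\sigma^\infty\frac{ds}{\cosh s}.\tag{19}$$

Define $J(x+iy)=\int_0^xh(s+iy)\,ds$. Since $h$ is even in its real argument, $J$ is harmonic. Translation invariance of the strip gives $\int_{\mathbb R}(1-h(s+iy))\,ds=2\sigma$. Hence $J(x+iy)\ge(x-\sigma)_+$ for $x\ge0$.

The positive harmonic function $J\circ\zeta$ dominates the Poisson integral of its boundary values. With (10), this gives
$$\int(g-\sigma)_+\le\lim_{y\to\infty}\pi y\,J(\zeta(iy))=h(iy_0)\int g.\tag{20}$$

Finally, $\Psi(s)=\Phi(2\theta s)$ is convex, and
$$\Psi(g)=\Psi'(0)g+\int_0^\infty(g-\sigma)_+\Psi''(\sigma)\,d\sigma.$$
Integrate over $\mathbb R$ and apply (19) and (20):
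$$\int\Psi(g)\le\Big(\frac2\pi\int_0^\infty\frac{\Psi'(s)}{\cosh s}\,ds\Big)\int g=2\theta\,\Gamma_p(\theta)\int g.\qquad∎$$

## Appendix D. Proof of Lem. 10

We use standard facts about equilibrium measures and Green functions [24].

*Capacity below one.* Write $\operatorname{cap}(O)=e^{-a}$ with $a>0$. Let $K\subset O$ be a finite union of closed arcs, with equilibrium measure $\nu$. Then $\int\log|z-\zeta|\,d\nu(\zeta)\le-a$ on $K$.

Split the circle into $n$ arcs of $\nu$-mass $1/n$, and let $P$ be monic with one zero in each. Set $\rho=e^{-an/8}$. The function $\zeta\mapsto\log\max\{|z-\zeta|,\rho\}$ has total variation $2\log(2/\rho)$. So, for $z\in K$,
$$\log|P(z)|\le-an+n\,r(z)+\frac{an}4+2,\qquad r(z)=\int\log^+\frac\rho{|z-\zeta|}\,d\nu(\zeta).$$

Since $\int_{\mathbb T}r\le C\rho$, we have $r\le a/4$ outside a set of measure $C\rho/a$. There $|P|\le Ce^{-an/2}$. The coefficient vector $b$ of $P$ has $\|b\|_2\ge1$, and $|P|^2\le(n+1)\|b\|_2^2$ on the circle. Therefore
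$$\|b\|_K^2\le C(n+1)e^{-an/8}\|b\|_2^2,$$
with $C$ independent of $K$. Let $K$ increase to $O$ with $n$ fixed.

*Capacity one.* For $0<\epsilon<1$, choose a band $W\Subset O$ with $\operatorname{cap}(\overline W)\ge e^{-\epsilon^2}$. Let $G$ be the Green function of the complement of $\overline W$, with pole at infinity.

Outside the unit disc, $G(z)-\log|z|$ is nonnegative and harmonic, and its value at infinity is at most $\epsilon^2$. Harnack's inequality gives $G\le4\epsilon$ on $|z|=1+\epsilon$. By the maximum principle, the same holds on the unit circle.

The Bernstein–Walsh inequality now gives
$$\sup_{\mathbb T}|P|\le e^{4\epsilon\deg P}\sup_W|P|.$$
With the bound $\sup_W|\hat c|\le Cn\|c\|_W$ from the proof of Lem. 1, this yields $\kappa_W(Q_n)\le8\epsilon n+O(\log n)$. ∎
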